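# Near-minimax linear state estimation for differential-algebraic equations with $L_p$-bounded uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy is lost when the trajectory of a linear time-varying Differential-Algebraic Equation (DAE) is estimated linearly, although the uncertainty is bounded in $L_p$, $1\le p\le\infty$, rather than in energy. The DAE may be rectangular. Its coefficients are continuous, its leading matrix is constant of rank $r$, and it either satisfies a pointwise impulse-observability condition or carries an arbitrarily small Tikhonov term. We prove that one scalar weight function, independent of the data, makes the weighted least-squares smoother minimax up to a factor depending only on $r$ and $p$. The comparison is with all nonlinear estimates, and it holds for all seminorm losses at once. The factor is at most $2r+3$ for every $p$, and at most $c_p\,r^{|1/2-1/p|}\log^2(2r)$ for $1<p<\infty$. Linear estimates cannot guarantee a factor below $r/2$ for $p=1,\infty$, or below $r^{|1/2-1/p|}/6$ for any $p$. The proof rests on a projection theorem for subspaces of $L_p$ with memory $r$. The weight is obtained from a fixed-point theorem.

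## 1 Introduction

This paper is concerned with the recovery of a solution of the linear DAE

$$\frac{d(Fx)}{dt}=C(t)x(t)+f(t),\quad Fx(t_0)=x_0,\qquad y(t)=H(t)x(t)+\eta(t),\tag{1}$$

from observations $y(t)$, $t_0\le t\le T$. The matrix $F$ may be rectangular, and $x_0,f,\eta$ are unknown. Zhuk (2010) solved the linear minimax problem for (1) under energy bounds, using a generalized Kalman duality and Tikhonov regularization. The duality was extended to non-ellipsoidal sets by Zhuk (2013), and stationary minimax observers were constructed by Zhuk and Petreczky (2017).

An energy bound is often a substitute for the information actually available. Amplitude bounds correspond to $p=\infty$, while impulsive inputs and outliers are commonly described by $p=1$. Since Schweppe (1968), amplitude bounds have been handled by enclosing them in ellipsoids with adjustable scalar weights. The alternative is to solve a non-quadratic optimization problem for each data record (Aravkin et al., 2017). We ask how much the first approach must lose, and whether the loss accumulates with time.

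For one linear functional of the state and a symmetric convex uncertainty set, a linear estimate is optimal (Micchelli and Rivlin, 1977; Milanese and Tempo, 1985). Estimates of separate functionals, however, need not combine into a trajectory that fits (1). For a given norm loss, Juditsky and Nemirovski (2018) construct linear estimates that are optimal up to logarithms of the problem size. Their setting includes $\ell_p$ balls with $p\ge2$ and $\ell_q$ losses with $q\le2$. In a dynamic problem, that size grows with the horizon.

To serve all losses with one linear estimate, one needs a bounded projection of $L_p$ onto the space of trajectories. Lewis (1978) proved that a subspace of dimension $d$ admits a projection of norm at most $d^{|1/2-1/p|}$, but here the dimension is infinite. Bounds independent of length are known for particular structures, such as polynomial splines (Shadrin, 2001) and graphs of bounded pathwidth (Lee and Sidiropoulos, 2013). We know of no such bound in the literature for general time-varying systems, even when $F=I$.

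The contributions of this paper are a horizon-independent bound (Theorem 2) and examples showing that its growth in $r=\operatorname{rank}F$ is correct (Theorem 3). Let $\Lambda_p^*(r)$ be the best factor that one linear estimate can guarantee against nonlinear estimates for all seminorm losses. The guarantee is taken over all DAEs with continuous coefficients that satisfy assumption (A) of Section 2. We prove

$$\frac r2\le\Lambda_p^*(r)\le2r+3\qquad(p=1,\infty),$$

$$\frac16\,r^{|1/2-1/p|}\le\Lambda_p^*(r)\le c_p\,r^{|1/2-1/p|}\log^2(2r)\qquad(1<p<\infty).$$

Thus the exponent in Lewis's theorem survives for $1<p<\infty$ when dimension is replaced by state dimension. At the endpoints it jumps from $1/2$ to $1$. The upper bounds are achieved by a reweighted least-squares smoother, which uses the whole record. Assumption (A) can always be met by regularization, and the bounds do not depend on the regularization parameter.

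Several earlier ideas enter the proofs. Our bound on the absolute value of a kernel is a time-varying form of the Hankel nuclear-norm estimate of Glover et al. (1988). Goranci et al. (2024) used a bound of this kind for electrical flows (Schild et al., 2018) to construct mixtures of weighted projections. The stopping-time argument follows Lerner (2016). A square-root dependence on the number of modes appears for Fourier multipliers in Nazarov et al. (2010). Log-determinant potentials are familiar from sequential regression (Azoury and Warmuth, 2001).

The plan is as follows. Section 2 opens with the problem statement, and Subsection 2.1 gives the main results. Subsection 2.2 proves an inequality for subspaces with finite memory. Subsection 2.3 constructs the weight and derives the estimates, and Subsection 2.4 proves the lower bounds. Section 3 concludes. Two lemmas are proved in the Appendix.

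*Notation:* $A^*$ is the adjoint and $A^+$ the pseudoinverse of $A$; $s_i(A)$ are its singular values in decreasing order; $1_I$ is an indicator, or multiplication by it; $|I|$ is the length of an interval $I$, and $3I$ is the concentric interval of triple length; $1/p+1/p'=1$ and $\bar p=\max\{p,p'\}$; $E$ denotes expectation. Unless stated otherwise, $c$ is an absolute constant that may change from line to line.

## 2 Linear near-minimax estimation for DAE

Let $F\in\mathbb R^{m\times n}$ have rank $r\ge1$. Let $C,H,Q,R$ be continuous on $[t_0,T]$, and let $Q_0,Q(t),R(t)$ be symmetric and positive definite. Fix $p\in[1,\infty]$ and $\varepsilon\ge0$. Let $\mathcal X_p$ be the space of $x\in L_p(t_0,T)$ such that $Fx$ is absolutely continuous with derivative in $L_p$.

Let $\mu$ be Lebesgue measure on $(t_0,T]$ plus a unit mass at $t_0$. Define $Lx,\bar y\in L_p(\mu)$ by $(Lx)(t_0)=Q_0^{1/2}Fx(t_0)$, $\bar y(t_0)=0$ and, for $t>t_0$,

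$$Lx=\Big(Q^{1/2}\Big(\frac{d(Fx)}{dt}-Cx\Big),\ R^{1/2}Hx,\ \varepsilon x\Big),\qquad\bar y=(0,\ R^{1/2}y,\ 0).$$

The size of the uncertainty in (1) is $\mathcal J_p(x,y)=\|Lx-\bar y\|_p$. For $p<\infty$,

$$\mathcal J_p^p=\langle Q_0x_0,x_0\rangle^{p/2}+\int_{t_0}^T\big(\langle Qf,f\rangle+\langle R\eta,\eta\rangle+\varepsilon^2|x|^2\big)^{p/2}dt.\tag{2}$$

For $p=\infty$, the condition $\mathcal J_p\le1$ is a bound at almost every instant. We make the following assumption.

**(A)** Either $\varepsilon>0$, or for every $t$ the conditions $F\xi=0$, $C(t)\xi\in\operatorname{range}F$, $H(t)\xi=0$ imply $\xi=0$.

The second alternative is impulse observability of the frozen coefficients. It always holds when $F=I$.

**Definition 1.** An *estimate* is any map $S:L_p(t_0,T)\to\mathcal X_p$, linear or not. A *loss* is any seminorm $\mathcal N$ on $\mathcal X_p$. The worst-case error and the minimax error are

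$$\sigma_p(S,\mathcal N)=\sup\{\mathcal N(Sy-x):\mathcal J_p(x,y)\le1\},\qquad\hat\sigma_p(\mathcal N)=\inf_S\sigma_p(S,\mathcal N).$$

Examples of losses are $|\langle\ell,Fx(T)\rangle|$, $\sup_t|Fx(t)|$ and $\|x\|_p$. Put $\rho(\mathcal N)=\sup\{\mathcal N(x):\|Lx\|_p\le1\}$. Then

$$\rho(\mathcal N)\le\hat\sigma_p(\mathcal N)\le2\rho(\mathcal N).\tag{3}$$

For the first inequality, note that $y=0$ is consistent with both $x$ and $-x$ whenever $\|Lx\|_p\le1$. For the second, let $Sy$ be any trajectory consistent with $y$.

### 2.1 The price of linearity

A *weight* is a positive function $w$ that is piecewise constant on $(t_0,T]$ and has its own value at $t_0$. For $y\in L_2$, let $S_wy$ minimize

$$\int w\,|Lx-\bar y|^2\,d\mu$$

over $x\in\mathcal X_2$. This is the least-squares smoother with matrices $w(t_0)Q_0$, $wQ$, $wR$ and Tikhonov weight $w\varepsilon^2$. Set

$$\Gamma_p(r)=\min\big\{2r,\ c_0\,\bar p\,r^{|1/2-1/p|}\log^2(2r)\big\},\qquad\Lambda_p(r)=\Gamma_p(r)+3,$$

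where $c_0$ is the absolute constant of Theorem 5 below. In particular, $\Gamma_1(r)=\Gamma_\infty(r)=2r$.

**Theorem 2 (one weight for all losses).** *Assume (A) and let $1\le p\le\infty$. There is a weight $w$ such that $S_w$, extended by continuity if $p<2$, is a linear map from $L_p$ to $\mathcal X_p$ and*

$$\|L(S_wy-x)\|_p\le\Lambda_p(r)\,\mathcal J_p(x,y),\qquad\mathcal J_p(S_wy,y)\le\Lambda_p(r)\,\mathcal J_p(x,y)\tag{4}$$

*for all $x\in\mathcal X_p$ and $y\in L_p$. Consequently, for every loss $\mathcal N$,*

$$\sigma_p(S_w,\mathcal N)\le\Lambda_p(r)\,\hat\sigma_p(\mathcal N).$$

**Theorem 3 (lower bounds).** *Let $r\ge1$ and $1\le p\le\infty$. Let $\lambda=\frac13r^{|1/2-1/p|}$ or, if $p\in\{1,\infty\}$, let $\lambda$ be any number less than $r$. There is a DAE with smooth coefficients and $\operatorname{rank}F=r$ such that, for $\mathcal N(x)=\|Lx\|_p$,*

$$\hat\sigma_p(\mathcal N)\le2,\qquad\sigma_p(S,\mathcal N)\ge\lambda\quad\text{for every linear }S.$$

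*Such examples exist under either alternative in (A).*

**Remark 4.** The weight depends on $p$, $\varepsilon$ and the coefficients on the whole interval. It depends on neither the data nor the loss. The second inequality in (4) says that a fixed linear map solves every problem $\min_x\mathcal J_p(x,y)$ within the factor $\Lambda_p(r)$.

### 2.2 Subspaces with finite memory

Let $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_N$ be a sum of real Hilbert spaces, and let $U\subset\mathcal H$ be a closed subspace. Let $U_{\le k}$ and $U_{>k}$ consist of the elements of $U$ supported on the indicated indices. We say that $U$ has *memory at most $r$* if $U_{\le k}\oplus U_{>k}$ has codimension at most $r$ in $U$ for every $k$.

For an operator $P$ on $\mathcal H$, let $P^\circ$ be $P$ with its diagonal blocks replaced by zero. For a finite family $f=(f^i)$ in $\mathcal H$, put

$$\|f\|_{2,p}^2=\sum_k\Big(\sum_i\|f_k^i\|^p\Big)^{2/p},$$

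with the usual convention for $p=\infty$.

**Theorem 5.** *There is an absolute constant $c_0$ with the following property. If $\Pi$ is the orthogonal projection onto a subspace with memory at most $r$, then for all $p\in[1,\infty]$ and all finite families $f,g$,*

$$\Big|\sum_i\langle\Pi^\circ f^i,g^i\rangle\Big|\le\Gamma_p(r)\,\|f\|_{2,p}\,\|g\|_{2,p'}.\tag{5}$$

The proof uses two lemmas. The first limits the number of time scales on which an operator with finite memory can be active. The second controls all scales simultaneously.

**Lemma 6.** *Let $G$ be a finite-rank contraction on $L_2(\mathbb R,\mathcal H)$ with a step kernel supported in $[0,1]^2$. Suppose that $1_{(\tau,\infty)}G1_{(-\infty,\tau)}$ has rank at most $2r$ for every $\tau$. Let $n(\tau,h,\gamma)$ be the number of singular values of $1_{(\tau+h,\tau+2h)}G1_{(-\infty,\tau)}$ that exceed $\gamma$. Then, for $0<\gamma\le1$,*

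$$\sum_{k\ge0}\int_{\mathbb R}n(\tau,2^{-k},\gamma)\,d\tau\le cr\log(2/\gamma).$$

**Lemma 7.** *Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be finite $\sigma$-algebras. Let $a_k$ be square-integrable random linear maps from $\mathbb R^d$ to $\mathcal H$, not necessarily adapted. Write $a^{(k)}=(a_1,\dots,a_k):\mathbb R^{kd}\to\mathcal H$ and*

$$X_k=I+E(a^{(k)*}a^{(k)}\mid\mathcal F_k),\qquad Y_k=I+E(a_k^*a_k\mid\mathcal F_k).$$

*Then*

$$E\sup_k\operatorname{tr}\big(a^{(k)}X_k^{-1}a^{(k)*}\big)\le\sum_kE\log\det Y_k.$$

**Proof of Theorem 5.**

*Step 1: change of time.* For each $k$, the projection $\Pi$ is the sum of the projections onto $U_{\le k}$ and $U_{>k}$ and of a projection of rank at most $r$. Hence the corner $\Pi_{>k,\le k}$ has rank at most $r$. It is also a corner of $\Pi-\frac12I$, so its norm is at most $1/2$ and its nuclear norm is at most $r/2$. Moreover, $\|\Pi^\circ\|\le1$, because $\Pi^\circ$ is a difference of two positive contractions.

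Take positive numbers $m_k$ with sum $1$, and divide $[0,1)$ into consecutive intervals $\Omega_k$ of lengths $m_k$. Define an isometry $\iota:\mathcal H\to L_2(\mathbb R,\mathcal H)$ and an operator $G$ by

$$\iota f=\sum_km_k^{-1/2}1_{\Omega_k}f_k,\qquad G=\iota\Pi^\circ\iota^*.$$

The kernel of $G$ equals $(m_jm_k)^{-1/2}\Pi_{jk}$ on $\Omega_j\times\Omega_k$ for $j\ne k$, and vanishes elsewhere. For $\tau\in\Omega_k$, split the inputs to the left of $\tau$ into those before $\Omega_k$ and those inside it. Each part contributes rank at most $r$ to the corner at $\tau$. Thus Lemma 6 applies to $G$ and, by symmetry, to its time reversal.

*Step 2: the bound $2r$.* Fix $\tau\in\Omega_k$, and let $\tau_*$ be the nearer endpoint of $\Omega_k$. For almost every $h>0$ with $G(\tau+h,\tau-h)\ne0$, we have $\tau-h<\tau_*<\tau+h$.

Divide this set of $h$ into finitely many intervals $I_j$ such that the kernel has a constant value $G_j$ on $(\tau+I_j)\times(\tau-I_j)$. Choose unit vectors $u_j,v_j$ with $\langle G_ju_j,v_j\rangle=\|G_j\|$. The functions $|I_j|^{-1/2}1_{\tau-I_j}u_j$ and $|I_j|^{-1/2}1_{\tau+I_j}v_j$ form two orthonormal systems on opposite sides of $\tau_*$. The nuclear-norm bound therefore gives

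$$\int_0^\infty\|G(\tau+h,\tau-h)\|\,dh=\sum_j|I_j|\,\|G_j\|\le\frac r2.$$

Integrating over $\tau$, we obtain

$$\sum_{j\ne k}\|\Pi_{jk}\|\sqrt{m_jm_k}=\iint\|G(t,s)\|\,dt\,ds=4\int_0^1\!\!\int_0^\infty\|G(\tau+h,\tau-h)\|\,dh\,d\tau\le2r.$$

The numbers $m_k$ were arbitrary. Hence the symmetric nonnegative matrix $(\|\Pi^\circ_{jk}\|)$ has norm at most $2r$ on $\ell_2$. Equivalently,

$$\text{the kernel }\|G(t,s)\|\text{ defines an operator of norm at most }2r\text{ on }L_2(\mathbb R).\tag{6}$$

Hölder's inequality in the index $i$ now gives (5) with constant $2r$, for every $p$.

*Step 3: dyadic pieces.* Take $\theta\in[0,1]$ and let $I_0=[-\theta,2-\theta)$. For each proper dyadic subinterval $I$ of $I_0$, with parent $\hat I$, put

$$G_I=1_IG1_{3\hat I\setminus3I}.$$

This is a contraction of rank at most $4r$. Apply Lemma 6 to its left and right parts, and average over uniformly distributed $\theta$. Since singular values of a sum exceed $\gamma$ at most as often as those of the two summands together exceed $\gamma/2$, we get

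$$E_\theta\sum_I|I|\,\#\{i:s_i(G_I)>\gamma\}\le cr\log(2/\gamma).$$

Integrate over $0<\gamma\le1$ against $d\gamma$ and against $d\gamma/(\gamma+r^{-2})$. By Markov's inequality we can fix $\theta$ so that

$$\sum_I|I|\,\|G_I\|\le cr,\qquad\sum_I|I|\sum_i\log\big(1+r^2s_i(G_I)\big)\le cr\log^2(2r).\tag{7}$$

In particular, the set $\mathcal B=\{t:\sum_{I\ni t}\|G_I\|>r^2\}$ has measure at most $c/r$.

Give $I_0$ its normalized Lebesgue measure and its dyadic filtration. For $I$ of generation $k$, write the singular value decomposition $G_If=\sum_{i\le4r}s_i\langle f,v_i\rangle u_i$. Define, for $t\in I$,

$$a_k(t)e_i=r\,(|I|s_i)^{1/2}u_i(t),\qquad\zeta_i^I=r^{-1}(s_i/|I|)^{1/2}\langle f,v_i\rangle.$$

On $I$ we then have

$$G_If=a_k\zeta^I,\qquad Y_k=\operatorname{diag}(1+r^2s_i),\qquad|\zeta^I|^2\le\frac{\|G_I\|}{r^2|I|}\int_{3\hat I}|f|^2.$$

Let $\kappa(t)$ be the supremum in Lemma 7. It does not depend on $f$, and (7) gives

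$$\int_{I_0}\kappa\,dt\le cr\log^2(2r).\tag{8}$$

By the definition of $\kappa$, for every $\zeta\in\mathbb R^{4rk}$ and almost every $t\in I$,

$$|a^{(k)}(t)\zeta|^2\le\kappa(t)\Big(|\zeta|^2+\frac1{|I|}\int_I|a^{(k)}\zeta|^2\Big).$$

Now let $I\subsetneq J$ be dyadic and put $v=G(f1_{3J\setminus3I})$. On $I$ we have $v=\sum_{I\subseteq K\subsetneq J}G_Kf$. Take for $\zeta$ the vector whose blocks are the corresponding $\zeta^K$, completed by zeros. This gives, almost everywhere on $I\setminus\mathcal B$,

$$|v(t)|^2\le\kappa(t)\Big(\frac1{|I|}\int_I|v|^2+\max_{I\subseteq K\subsetneq J}\frac1{|K|}\int_{3\hat K}|f|^2\Big).\tag{9}$$

*Step 4: a pointwise bound.* Let $f$ be bounded and supported in $[0,1)$. For a dyadic interval $J$, put

$$b_J^2=\frac1{|J|}\int_{3J}|f|^2,\qquad u_J=G(f1_{3J}),\qquad\phi_J=|f|^21_{3J}+|u_J|^2.$$

Then $\int\phi_J\le2b_J^2|J|$. The *successors* of $J$ are the maximal dyadic intervals $I\subsetneq J$ with $\int_{3I}\phi_J>24\,b_J^2|I|$. The uncentered Hardy–Littlewood maximal operator $\mathcal M$ has weak type $(1,1)$ with constant $2$, so the successors have total length at most $|J|/2$. Almost everywhere on the rest of $J$, Lebesgue differentiation gives $|u_J|^2\le24\,b_J^2$.

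Let $I$ be a successor. By maximality, $\int_{3\hat K}\phi_J\le48\,b_J^2|K|$ whenever $I\subseteq K\subsetneq J$. Since $G$ is a contraction, it follows that

$$\int_I|u_J-u_I|^2\le2\int_I|u_J|^2+2\int_{3I}|f|^2\le96\,b_J^2|I|.$$

By (9), $|u_J-u_I|\le12\sqrt\kappa\,b_J$ almost everywhere on $I\setminus\mathcal B$.

Start with $I_0$, for which $u_{I_0}=Gf$, and take successors repeatedly. Almost every point lies in only finitely many of the selected intervals. Summing along these intervals gives

$$|Gf|\le c(1+\sqrt\kappa)\,\mathcal Af\quad\text{a.e. on }I_0\setminus\mathcal B,\qquad\mathcal Af:=\sum_{J\text{ selected}}b_J1_J.\tag{10}$$

Remove from each selected $J$ its successors. The remaining sets are disjoint and have measure at least $|J|/2$. Hence, for scalar $g\ge0$,

$$\int g\,\mathcal Af\le c\int(\mathcal M|f|^2)^{1/2}\,\mathcal Mg.$$

For $4\le q<\infty$, the norm of $\mathcal M$ is at most $c$ on $L_{q/2}$ and at most $cq$ on $L_{q'}$. Therefore

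$$\|\mathcal Af\|_q\le cq\|f\|_q.\tag{11}$$

*Step 5: conclusion.* Let $4\le q<\infty$ and $\|f\|_{2,q}=\|g\|_{2,q'}=1$. Choose

$$m_k=\frac13\bigg[\Big(\sum_i\|f_k^i\|^q\Big)^{2/q}+\Big(\sum_i\|g_k^i\|^{q'}\Big)^{2/q'}+\frac1{N+1}\bigg].$$

At each $t$, the $\ell_q$ norm of $(\iota f^i(t))_i$ and the $\ell_{q'}$ norm of $(\iota g^i(t))_i$ are at most $\sqrt3$. So the left side of (5) is at most $\sqrt3\int_0^1\Psi$, where $\Psi=(\sum_i|G\iota f^i|^q)^{1/q}$. By (8), (10) and (11),

$$\int_{[0,1)\setminus\mathcal B}\Psi\le c\,\|1+\sqrt\kappa\|_{L_2(0,1)}\Big(\sum_i\|\mathcal A\iota f^i\|_q^q\Big)^{1/q}\le cq\sqrt r\log(2r).$$

On $\mathcal B$ we use Minkowski's inequality, $\Psi(t)\le\sqrt3\int_0^1\|G(t,s)\|\,ds$. By (6), the integral of $\Psi$ over $\mathcal B$ is at most $2\sqrt3\,r|\mathcal B|^{1/2}\le c\sqrt r$.

Thus $\Pi^\circ$, acting on families, has norm at most $cq\sqrt r\log(2r)$ for $\|\cdot\|_{2,q}$. For $\|\cdot\|_{2,2}$ its norm is at most $1$. Given $2<p<\infty$, take $q=\max\{p,4,\log(2r)\}$. The vector-valued Riesz–Thorin theorem (Bergh and Löfström, 1976), with a factor $2$ for complexification, bounds the norm for $\|\cdot\|_{2,p}$ by

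$$2\big(cq\sqrt r\log(2r)\big)^\vartheta,\qquad\vartheta=\frac{1-2/p}{1-2/q}\le\min\Big\{1,\ 1-\frac2p+\frac2q\Big\}.$$

Since $r^{1/q}\le e$ and $q\le cp\log(2r)$, this proves (5) for $p\ge2$. The case $p<2$ follows because $\Pi^\circ$ is self-adjoint. ∎

### 2.3 Choice of the weight

Fix numbers $\mu_k>0$ with sum $\nu$. For $v\in\mathcal H$, put

$$\langle v\rangle_k=\mu_k^{-1/2}\|v_k\|,\qquad[v]_p=\Big(\sum_k\mu_k\langle v\rangle_k^p\Big)^{1/p}.$$

The norm dual to $[\cdot]_p$ is $[\cdot]_{p'}$. Norms of scalar sequences also refer to the masses $\mu_k$. For a positive sequence $w$, let $P_w$ be the projection onto $U$ that is orthogonal for the inner product $\sum_kw_k\langle u_k,v_k\rangle$.

**Proposition 8.** *Let $U$ have memory at most $r$. For each $p\in[1,\infty]$ and $\delta>0$ there is a positive sequence $w$ such that*

$$[P_w^\circ v]_p\le(1+\delta\nu)\,\Gamma_p(r)\,[v]_p\quad(v\in\mathcal H),\qquad\|w\|_{p'}\|w^{-1}\|_p\le\nu+\delta^{-1}.$$

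**Proof.** Suppose first that $1<p<\infty$. Let $\Delta$ be the simplex of sequences $\alpha\ge0$ with $\sum_k\mu_k\alpha_k=1$. To $(\alpha,\beta)\in\Delta^2$ assign

$$w=(\beta+\delta)^{1/p'}(\alpha+\delta)^{-1/p}.\tag{12}$$

Then $\|w\|_{p'}\le\delta^{-1/p}(1+\delta\nu)^{1/p'}$ and $\|w^{-1}\|_p\le\delta^{-1/p'}(1+\delta\nu)^{1/p}$. This gives the second inequality.

For $(a,b)\in\Delta^2$, define

$$\Xi_w(a,b)=\max\big\{\langle P_w^\circ f,g\rangle:\ \langle f\rangle_k^p\le a_k,\ \langle g\rangle_k^{p'}\le b_k\text{ for all }k\big\}.$$

The maximum exists because $P_w^\circ$ has finite rank. The function $\Xi$ is continuous in $(w,a,b)$, and its maximum over $\Delta^2$ is the $[\cdot]_p$ operator norm of $P_w^\circ$.

Send $(\alpha,\beta)$ to the convex hull of the maximizers of $\Xi_w$, with $w$ given by (12). This correspondence has a closed graph and nonempty compact convex values. By Kakutani's theorem it has a fixed point $(\alpha,\beta)=\sum_i\theta_i(a^i,b^i)$, a finite convex combination of maximizers.

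Take vectors that attain $\Xi_w(a^i,b^i)$, and multiply them by $\theta_i^{1/p}$ and $\theta_i^{1/p'}$ respectively. We obtain families $f,g$ with

$$\sum_i\langle f^i\rangle_k^p\le\alpha_k,\qquad\sum_i\langle g^i\rangle_k^{p'}\le\beta_k,$$

for which $\sum_i\langle P_w^\circ f^i,g^i\rangle$ equals the operator norm of $P_w^\circ$.

Now $P_w=w^{-1/2}\Pi w^{1/2}$, where $\Pi$ is the orthogonal projection onto $w^{1/2}U$. That subspace also has memory at most $r$. By (12) and Hölder's inequality, both $\|w^{1/2}f\|_{2,p}^2$ and $\|w^{-1/2}g\|_{2,p'}^2$ are at most

$$\sum_k\mu_k(\alpha_k+\delta)^{1/p}(\beta_k+\delta)^{1/p'}\le1+\delta\nu.$$

Theorem 5 gives the first inequality.

The sequences (12) lie in a compact subset of $(0,\infty)^{N+1}$ that does not depend on $p$. Since $\Gamma_p(r)\le2r$, the cases $p=1,\infty$ follow by passing to the limit. ∎

**Remark 9.** The diagonal blocks of $P_w$ are those of $\Pi$, so they are positive contractions. Take $\mathcal H_k=\mathbb R$ and $\mu_k=1$, and let $\delta\to0$. Then every subspace of a finite-dimensional $\ell_p$ space with memory at most $r$ is the range of a projection of norm at most $1+\Gamma_p(r)$. This applies, for example, to column spaces of band matrices, whatever their size and conditioning.

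**Proof of Theorem 2.** Write $\Gamma=\Gamma_p(r)$.

*Step 1: the space of trajectories.* Put $s=Fx\in\operatorname{range}F$ and $\xi=x-F^+s\in\ker F$. For $t>t_0$ we have $Lx=M_0s+M_1(\dot s,\xi)$, where $M_0,M_1$ are continuous and

$$M_1(a,\xi)=\big(Q^{1/2}(a-C\xi),\ R^{1/2}H\xi,\ \varepsilon\xi\big).$$

Assumption (A) says that $M_1(t)$ is injective on $\operatorname{range}F\times\ker F$. Hence $M_1^+$ is continuous. Let $B$ be its first component, and set

$$D=M_1M_1^+,\qquad A=-BM_0,\qquad\Theta=(I-D)M_0.$$

Here $D(t)$ is an orthogonal projection and $B=BD$. The space $U_p=L\mathcal X_p$ consists of the functions $v\in L_p(\mu)$ for which

$$\dot s=As+Bv,\qquad(I-D)v=\Theta s,\qquad v(t_0)=Q_0^{1/2}s(t_0)\tag{13}$$

holds with some absolutely continuous $s$ taking values in $\operatorname{range}F$. It is parametrized isomorphically by $s(t_0)$ and $Dv\in L_p$. It follows that $L$ is injective and $U_p$ is closed. Also, $U_p=U_2\cap L_p$ for $p\ge2$, and $U_2$ is dense in $U_p$ for $p<2$.

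Divide $(t_0,T]$ into $N$ cells of length $h$, and let $\{t_0\}$ be cell $0$. Let $\mathcal H_k$ be the $L_2(\mu)$ space of cell $k$, and let $\mu_k$ be the mass of that cell. Then $\nu=1+T-t_0$, and $\langle v\rangle_k$ is the root mean square of $v$ on cell $k$.

At a cut $\tau$, the trajectories with $Fx(\tau)=0$ form a subspace of codimension at most $r$. Each of them splits into a trajectory supported before $\tau$ and a trajectory supported after $\tau$. So $U_2$ has memory at most $r$.

Apply Proposition 8 with $\delta=1/(2\nu\Gamma)$. Then $\|w\|_{p'}\|w^{-1}\|_p\le c_1$, where $c_1$ does not depend on $h$. Set $D=0$ on cell $0$, and put $K=P_w-D$. The diagonal blocks of $K$ are differences of positive contractions. Since $K^*=wKw^{-1}$, we obtain

$$[Kd]_p\le(\Gamma+\tfrac32)[d]_p,\qquad[wKd]_{p'}\le(\Gamma+\tfrac32)[wd]_{p'}.\tag{14}$$

*Step 2: from cell averages to $L_p$.* For $d\in L_2(\mu)$, put $v=P_wd$ and $e=w(d-v)$, so that $e\perp U_2$. Let $s$ be as in (13), and let

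$$\dot z=-A^*z-\Theta^*e,\qquad z(T)=0.$$

Test the orthogonality on $\Theta\tilde s+u$, where $u=Du$, $\dot{\tilde s}=A\tilde s+Bu$ and $\tilde s(t_0)=0$. Integration by parts gives $\int\langle B^*z+e,u\rangle\,dt=0$, that is, $De=-B^*z$. Hence

$$Kd=\Theta s+w^{-1}B^*z\quad\text{on }(t_0,T].\tag{15}$$

By Gronwall's inequality, $\sup|s|$ and $\sup|z|$ are bounded by constant multiples of $\|v\|_1$ and $\|e\|_1$. These constants do not depend on $w$ or $h$. The differential equations and the uniform continuity of $\Theta$ and $B$ then bound the oscillations of $\Theta s$ and $B^*z$ on cell $k$ by

$$\omega(h)\big(\|v\|_1+\langle v\rangle_k\big)\qquad\text{and}\qquad\omega(h)\big(\|e\|_1+\langle e\rangle_k\big).$$

Here $\omega$ depends only on the coefficients in (13), and $\omega(h)\to0$ as $h\to0$. Therefore, on each cell,

$$|Kd|\le\langle Kd\rangle_k+\omega(h)\big(\|v\|_1+\langle v\rangle_k+w_k^{-1}\|e\|_1+\langle d-v\rangle_k\big).\tag{16}$$

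Let $p\ge2$. Take $L_p$ norms in (16), and use $\|v\|_1\le\nu^{1/p'}[v]_p$ and $\|e\|_1\le\|w\|_{p'}[d-v]_p$. This gives

$$\|Kd\|_p\le[Kd]_p+\omega(h)\big((\nu+1)[v]_p+(c_1+1)[d-v]_p\big).$$

By (14), both $[v]_p$ and $[d-v]_p$ are at most $(\Gamma+\frac52)[d]_p$. Also $[d]_p\le\|d\|_p$. For small $h$, the norm of $K$ on $L_p$ is therefore at most $\Gamma+2$.

Let $p<2$. Multiply (16) by $w_k$, put $d=w^{-1}g$, and take $L_{p'}$ norms. Using $\|v\|_1\le\|w^{-1}\|_p[wv]_{p'}$, we get

$$\|K^*g\|_{p'}\le[K^*g]_{p'}+\omega(h)\big((c_1+1)[wv]_{p'}+(\nu+1)[e]_{p'}\big).$$

Here $wv=K^*g+Dg$ and $e=g-wv$. The second inequality in (14) shows that $K^*$ has norm at most $\Gamma+2$ on $L_{p'}$ for small $h$. By duality, $K$ extends to $L_p$ with the same bound.

*Step 3: the estimate.* In both cases, $P_w=D+K$ is a projection of $L_p(\mu)$ onto $U_p$. Both $P_w$ and $I-P_w=(I-D)-K$ have norm at most $\Gamma+3$. Since $S_wy=L^{-1}P_w\bar y$,

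$$L(S_wy-x)=P_w(\bar y-Lx),\qquad\bar y-LS_wy=(I-P_w)(\bar y-Lx).$$

This proves (4). The last assertion of the theorem follows from (3). ∎

Once $w$ is known, $S_w$ solves a regular linear-quadratic problem for the $r$-dimensional system (13). It is therefore computed by the usual forward Riccati filter and one backward sweep.

The first corollary covers DAEs that fail the observability condition in (A).

**Corollary 10.** *Consider any DAE (1) with continuous coefficients. Let $\mathcal J_p^0$ and $\hat\sigma_p^0$ refer to $\varepsilon=0$, and let $S^\varepsilon$ be the estimate of Theorem 2 for some $\varepsilon>0$. For every loss with $\hat\sigma_p^0(\mathcal N)<\infty$, and all $x,y$ with $\mathcal J_p^0(x,y)\le1$,*

$$\mathcal N(S^\varepsilon y-x)\le\Lambda_p(r)\,\hat\sigma_p^0(\mathcal N)\,\big(1+\varepsilon\|x\|_p\big).$$

**Proof.** Inequality (3) does not use (A). It gives $\mathcal N(u)\le\hat\sigma_p^0(\mathcal N)\,\mathcal J_p^0(u,0)\le\hat\sigma_p^0(\mathcal N)\|Lu\|_p$ for all $u\in\mathcal X_p$. Now apply (4) and $\mathcal J_p(x,y)\le\mathcal J_p^0(x,y)+\varepsilon\|x\|_p$. ∎

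The second corollary treats random noise with unknown correlation, as in Zhuk (2010). Let $x\in\mathcal X_p$ be deterministic, and let $\eta$ be a measurable process with zero mean. Call $(x,\eta)$ *admissible* if

$$\big\|(E|Lx-\bar y|^2)^{1/2}\big\|_p\le1.$$

This amounts to replacing $\langle R\eta,\eta\rangle$ in (2) by its mean.

**Corollary 11.** *Assume (A), and take $w$ from Theorem 2. For every $t$ and $\ell$, consider $\langle\ell,FS_wy(t)\rangle$ as an estimate of $\langle\ell,Fx(t)\rangle$. Its worst-case mean-squared error over admissible pairs is at most $2\Lambda_p(r)^2$ times that of any measurable estimate.*

**Proof.** Let $\rho=\rho(\mathcal N)$ for $\mathcal N(x)=|\langle\ell,Fx(t)\rangle|$. The error has the form $\int\langle u,\bar y-Lx\rangle\,d\mu$ with $u\in L_2$, and the bound on $P_w$ gives $\|u\|_{p'}\le\Lambda_p(r)\rho$. By the inequalities of Minkowski and Hölder, its mean square is at most $\Lambda_p(r)^2\rho^2$.

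Conversely, let $\|Lx_*\|_p\le1$. Take $x=\pm x_*$ and $y=\sqrt2\,\chi Hx_*$, where $\chi$ is a random sign with mean $\pm1/\sqrt2$. Both pairs are admissible. Any estimate is then a function of $\chi$. Averaged over the two pairs, its mean-squared error is at least $\mathcal N(x_*)^2/2$. Take the supremum over $x_*$. ∎

**Example.** The weight cannot be omitted. Take $p=\infty$, $\varepsilon=0$, $Q_0=R=1$ and

$$\dot x=f,\qquad y=(1+t)^{-3/4}x+\eta,\qquad0\le t\le T.$$

Let the loss be $|x(T)|$. For constant $Q\ge T^2$, the zero estimate has error at most $2$. Now take $x=0$ and $\eta\equiv1$. As $Q\to\infty$, the unweighted smoother tends to the constant

$$\frac{\int_0^TH\,dt}{1+\int_0^TH^2dt}\ge\frac43\big((1+T)^{1/4}-1\big).$$

So its ratio to the minimax error is unbounded over this family. Theorem 2 provides, for every $T$ and $Q$, a weight with ratio at most $5$.

### 2.4 Lower bounds

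**Proof of Theorem 3.** The bound $\hat\sigma_p(\mathcal N)\le2$ follows from (3).

*Step 1: realizing a subspace.* Let $U\subset\ell_p^N$ be spanned by vectors supported on intervals of indices, with each index in at most $r$ of these intervals. Let $\lambda(U)$ be the least norm of a projection onto $U$. We construct DAEs for which the least error of a linear estimate is at least $\lambda(U)-o(1)$.

Take $[t_0,T]=[0,N]$ and a smooth function $\psi$ supported in $(\frac12,1)$ with $\|\psi\|_p=1$. Identify $v\in\ell_p^N$ isometrically with $\sum_kv_k\psi(t-k+1)$.

Color the supporting intervals with $r$ colors so that intervals of the same color are disjoint. Let $h_j(t)$ be the sum of the spanning vectors of color $j$. For each interval of color $j$, with first index $k$, place a smooth bump of integral $1$ in $(k-1,k-\frac12)$. Let $g_j$ be the sum of these bumps. Consider

$$\dot s_j=g_j(t)\xi_j+f_j\quad(1\le j\le r),\qquad y=\sum_jh_j(t)s_j+\eta,$$

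with $x=(s,\xi)$, $F=[I_r\ \ 0]$, $R=1$, $Q_0=Q=\varepsilon^{-2}I$ and $\varepsilon>0$. When $x_0=0$ and $f=0$, the inputs $\xi_j$ set an arbitrary constant coefficient for each spanning vector. The outputs $Hx$ of these solutions therefore form exactly $U$.

Let $S$ be linear with $\sigma:=\sigma_p(S,\mathcal N)\le\lambda(U)$. By homogeneity,

$$\|L(Sy-x)\|_p\le\sigma\,\mathcal J_p(x,y).\tag{17}$$

In the rest of this step, $c$ may depend on the construction, but not on $\varepsilon$ or $S$. Take $y\in\ell_p^N$, and let $\hat x_0,\hat f$ be the initial value and the input of $\hat x=Sy$. With $x=0$, inequality (17) gives $\|H\hat x\|_p\le\sigma\|y\|_p$ and $|\hat x_0|+\|\hat f\|_p\le c\varepsilon\|y\|_p$. Hence

$$Py=H\hat x-\sum_jh_j(t)\Big(\hat x_{0j}+\int_0^t\hat f_j\Big)$$

defines a linear map from $\ell_p^N$ to $U$ with $\|Py-H\hat x\|_p\le c\varepsilon\|y\|_p$. In particular, $\|P\|\le\sigma+c\varepsilon$.

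If $y\in U$, there is a solution $x$ with $x_0=0$, $f=0$, $Hx=y$ and $\|x\|_p\le c\|y\|_p$. Then (17) gives $\|H\hat x-y\|_p\le c\varepsilon\|y\|_p$, so $\|P|_U-I\|\le c\varepsilon$. For small $\varepsilon$, the map $(P|_U)^{-1}P$ is a projection onto $U$. Thus

$$\lambda(U)\le\frac{\sigma+c\varepsilon}{1-c\varepsilon},$$

which proves the claim as $\varepsilon\to0$.

For the second alternative in (A), drop the Tikhonov term and append $\varepsilon x$ to the observed output, with unit weight. The operator $L$ does not change. The same argument applies to data whose appended components vanish.

*Step 2: arbitrary $p$.* We use the Hadamard example of Sobczyk (1941). Let $d\in(r/2,r]$ be a power of two, and let $W_0$ be a symmetric orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Put

$$U=\{(a,W_0a):a\in\mathbb R^d\},\qquad W(a,b)=(W_0b,W_0a).$$

Since $\dim U\le r$, Step 1 applies. The symmetric matrix $W$ is the identity on $U$. So every projection $P$ onto $U$ satisfies

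$$d=\operatorname{tr}(WP)=\sum_k\langle PWe_k,e_k\rangle=\sum_k\langle Pe_k,We_k\rangle\le2d\,\|P\|\min\{d^{1/p-1/2},\,d^{1/p'-1/2}\}.$$

Hence $\lambda(U)\ge\frac12d^{|1/2-1/p|}>\frac13r^{|1/2-1/p|}$.

*Step 3: $p=1,\infty$.* We apply the averaging argument of Rudin (1962) to alternate levels of a tree. A related construction appears in Dilworth et al. (2020).

Index the coordinates by the leaves of a $b$-ary tree of depth $2\lfloor r/2\rfloor$, in lexicographic order. Let $\mathsf E_j$ average over the blocks of leaves below the vertices of level $j$. Let $U$ be the sum of the ranges of $\mathsf E_{2i}-\mathsf E_{2i-1}$ for $1\le i\le\lfloor r/2\rfloor$, together with the constants if $r$ is odd. Each of these ranges is spanned by differences of indicators of adjacent sibling blocks, and an index lies in at most two such supports. So Step 1 applies.

Average any projection onto $U$ over the automorphisms of the tree. The result is a projection onto $U$ of no larger norm. Its entries depend only on the level of the last common ancestor, so it is symmetric. It is therefore the orthogonal projection $\Pi$, which is a signed sum of $r$ distinct operators $\mathsf E_j$.

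The probability vectors $\mathsf E_je_1$ are disjointly supported, apart from a mass of at most $1/b$ in each. Hence the norm of $\Pi$ on $\ell_1$ and on $\ell_\infty$, which equals $\|\Pi e_1\|_1$, tends to $r$ as $b\to\infty$. ∎

## 3 Conclusion

Under assumption (A), an $L_p$ bound on the uncertainty in a linear DAE can be replaced by one weighted energy bound. The resulting smoother is near-minimax for all seminorm losses, and the factor depends only on $p$ and the rank of $F$. The horizon, the size of the coefficients, the number of algebraic variables and the regularization parameter do not enter it. The best factor has order $r$ for $p=1,\infty$, and order $r^{|1/2-1/p|}$ up to $\log^2(2r)$ for each fixed $p$ in between.

Two questions remain open. We do not know whether the logarithmic factor is needed. Also, the proof establishes the existence of the weight but gives no efficient procedure for computing it.

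## Appendix

**Proof of Lemma 6.** Let $O_\tau$ be the range of $1_{(\tau,\infty)}G1_{(-\infty,\tau)}$. It has dimension at most $2r$, and it is trivial for $\tau\notin(0,1)$. Multiplication by $1_{(\tau+h,\infty)}$ defines a contraction $\Phi(\tau,h):O_\tau\to O_{\tau+h}$, and

$$\Phi(\tau,2h)=\Phi(\tau+h,h)\,\Phi(\tau,h).$$

Put $\lambda_i(\tau,h)=s_i(\Phi(\tau,h))^2$ for $1\le i\le2r$, padding with zeros. For $\alpha>0$, define

$$e(\alpha,h)=\int_{\mathbb R}\sum_i\lambda_i(\tau,h)^\alpha\,d\tau\in[0,2r].$$

Horn's inequality (Horn, 1950) states that $\sum_is_i(AB)^a\le\sum_is_i(A)^as_i(B)^a$ for all $a>0$. Combining it with $uv\le(u^2+v^2)/2$ and integrating over $\tau$ gives

$$e(\alpha,2h)\le e(2\alpha,h).\tag{18}$$

Fix $\delta=2^{-j}$ with $j\ge4$. Let $X\subset O_\tau$ be spanned by the eigenvectors of $\Phi(\tau,h)^*\Phi(\tau,h)$ with eigenvalues at most $\delta$. Let $Y\subset O_\tau$ be spanned by the eigenvectors of $\Phi(\tau,2h)^*\Phi(\tau,2h)$ with eigenvalues at least $1-\delta$. For $u\in X$ and $v\in Y$,

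$$\|1_{(\tau+h,\infty)}u\|^2\le\delta\|u\|^2,\qquad\|1_{(\tau,\tau+2h)}v\|^2\le\delta\|v\|^2.$$

It follows that $|\langle u,v\rangle|\le2\sqrt\delta\,\|u\|\|v\|\le\frac12\|u\|\|v\|$. Hence $X\cap Y=\{0\}$ and

$$\|1_{(\tau+h,\tau+2h)}(u+v)\|^2\le2\delta\big(\|u\|^2+\|v\|^2\big)\le4\delta\|u+v\|^2.$$

Since $G$ is a contraction, the min-max principle bounds $n(\tau,h,2\sqrt\delta)$ by the codimension of $X+Y$ in $O_\tau$. As $\lambda_i(\tau,2h)\le\lambda_i(\tau,h)$, this codimension equals

$$\#\{i:\lambda_i(\tau,h)>\delta,\ \lambda_i(\tau,2h)<1-\delta\}\le2\sum_i\big(\lambda_i(\tau,h)^\delta-\lambda_i(\tau,2h)^{2/\delta}\big).$$

Indeed, every term of the sum is nonnegative, and each counted index contributes at least $\delta^\delta-e^{-2}>\frac12$.

Now $2/\delta=2^{2j+1}\delta$. Applying (18) $2j+1$ times gives

$$\int n(\tau,h,2\sqrt\delta)\,d\tau\le2\big[e(2/\delta,2^{-2j-1}h)-e(2/\delta,2h)\big].$$

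Sum over $h=2^{-k}$. The partial sums telescope and are at most $2(2j+2)\cdot2r$. To finish, choose the least $j\ge4$ with $2\sqrt\delta\le\gamma$. ∎

**Proof of Lemma 7.** We construct $\mathcal F_k$-measurable matrices $Z_k>0$ on $\mathbb R^{kd}$. Put $\tilde Z_1=Y_1^{-1}$ and $\tilde Z_k=Z_{k-1}\oplus Y_k^{-1}$ for $k>1$. Define

$$Z_k=X_k^{-1/2}\,\varphi\big(X_k^{1/2}\tilde Z_kX_k^{1/2}\big)\,X_k^{-1/2},\qquad\varphi(z)=\max\{z,1\}.$$

Then $Z_k\ge\tilde Z_k$ and $Z_k\ge X_k^{-1}$. By induction,

$$Z_k\ge X_j^{-1}\oplus0\qquad(j\le k).\tag{19}$$

Consider the potential

$$\psi_k(Z)=\operatorname{tr}(X_kZ)-kd-\log\det Z=\sum_i(z_i-1-\log z_i)+\log\det X_k,$$

where $z_i$ are the eigenvalues of $X_k^{1/2}ZX_k^{1/2}$. The function $z-1-\log z$ is nonnegative and vanishes at $1$. Hence $\psi_k(Z_k)\le\psi_k(\tilde Z_k)$.

The lower diagonal block of $X_k$ is $Y_k$. The upper diagonal block has conditional mean $X_{k-1}$ given $\mathcal F_{k-1}$. Therefore, with $\psi_0=0$,

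$$E\psi_k(\tilde Z_k)=E\psi_{k-1}(Z_{k-1})+E\log\det Y_k.$$

It follows that $E\psi_k(Z_k)\le\sum_{j\le k}E\log\det Y_j$.

On the other hand, since $Z_k$ is $\mathcal F_k$-measurable,

$$E\psi_k(Z_k)=E\operatorname{tr}\big(a^{(k)}Z_ka^{(k)*}\big)+E\big(\operatorname{tr}Z_k-kd-\log\det Z_k\big).$$

The second term is nonnegative. By (19), the first term is at least $E\max_{j\le k}\operatorname{tr}(a^{(j)}X_j^{-1}a^{(j)*})$. Monotone convergence completes the proof. ∎
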